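# ON MINIMAX ESTIMATION WITH ENCODED SIDE INFORMATION: A CONVOLUTION THEOREM AND EXACT RISKS FOR BOWL-SHAPED LOSSES

Claude

*Autonomous unpublished manuscript*

A helper sees i.i.d. letters $X_1,\dots,X_n$ from a finite alphabet and describes them at rate $R>0$ to a statistician, whose own sample has the density $\prod_t f_\theta(y_t|x_t)$. The parameter lies in a compact convex subset of $\mathbb R^d$. The family is identifiable and continuously differentiable in quadratic mean, with nonsingular information. We show that every encoded experiment is locally dominated, in the limit, by one with a quadratic log-likelihood whose information obeys a single-letter bound. This gives a convolution theorem (a normal mixture representation if $d>1$) and the exact local minimax risk for every bounded or homogeneous bowl-shaped loss. For transformation families we find the global minimax risk in single-letter form, for all such losses if $d=1$ and for quadratic loss in every dimension. For quadratic loss we also prove the multi-letter formula of Ahlswede and Burnashev in every dimension, with no further regularity conditions.

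*Key words and phrases.* Side information, convolution theorem, asymptotic minimax risk, locally quadratic likelihood, multiuser source coding.

## 1. Introduction

When all data are at hand, the inverse Fisher information does much more than bound a variance. By the theorems of Hájek (1970, 1972) and Le Cam, the error of every regular estimator contains a normal component, and the same normal law gives the minimax risk for all bowl-shaped losses. These theorems rest on the quadratic shape of the log-likelihood. If part of the data reaches the statistician through an arbitrary block code, the log-likelihood is no longer a sum of independent terms, and the classical proofs do not apply.

Ahlswede and Burnashev (1990), hereafter AB, treated this situation for a real parameter and the mean square error. Their main result (Theorems 2 and 5) says that, for a finite helper alphabet and under a list of regularity conditions, the minimax error is asymptotic to $1/(nJ(R))$. Here $J(R)$ is a limit of multi-letter Fisher informations. We keep the finite alphabet, allow a vector parameter and assume only the conditions (C1), (C2) below. We strengthen their result in three ways.

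- We prove a convolution theorem for arbitrary encodings, and we determine the local minimax risk for every bounded or homogeneous bowl-shaped loss (Theorems 1–3).
- For a class containing all transformation families we give a single-letter formula for the *global* minimax risk, where one code must serve all $\theta$. It covers all these losses if $d=1$, and quadratic loss for every $d$ (Theorem 4). The global risk can exceed every local risk.
- For quadratic loss we prove the multi-letter formula for every family satisfying (C1), (C2) (Theorem 5).

We do not obtain a single-letter global formula for all families. Section 8 shows that the formula of Theorem 4 can fail outside its class.

Estimators for compressed data were constructed by Zhang and Berger (1988) and by Han and Amari (1995). Our matrix $K$ is the information in the scheme of Han and Amari, and our codes follow theirs. The rate needed for full efficiency was studied by Burnashev, Han and Amari (2001) and by El Gamal and Lai (2015). Hadar, Liu, Polyanskiy and Shayevitz (2019) found the global mean square error for binary and Gaussian correlations when the number of samples is unlimited.

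Han and Amari (1998) pointed out a flaw in the local single-letterization of AB (their Lemma 4). The auxiliary variable of that lemma contains $Y^{t-1}$, so its law depends on $\theta$. The same variable enters (4.15) in the proof of their Theorem 2, and for this reason we use neither result.

The closest converse known to us concerns the testing problem of Ahlswede and Csiszár (1986). Wu and Watanabe (2026, Theorem 5) bound its exponent by Han's exponent under the constraint $I(X\wedge V|Y)\le R$. They attribute the bound to a concurrent work, reference [7] of their paper. Their proof also uses auxiliary variables made of the message, some $X$'s and the remaining $Y$'s, together with a change of measure that preserves the law of the receiver's data. Letting the two hypotheses merge suggests that $K$ bounds the Fisher information of the encoded data.

A bound on Fisher information would not give Theorems 2–4, however. The Laplace density with information $K$ has height $\sqrt K/2$, against $\sqrt{K/2\pi}$ for the normal density, so it gives short intervals a better coverage. The new step here is a change of measure for all local alternatives at once. Its likelihood ratio is asymptotically quadratic, and its information is bounded with probability tending to one.

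Section 2 fixes the model, and Section 3 introduces the $K$ function. The domination theorem is proved in Section 4, and its consequences are drawn in Section 5. Codes and estimators are constructed in Section 6. Section 7 contains the exact risks and Section 8 the examples.

## 2. The model and the loss functions

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $p$ be a strictly positive distribution on a finite set $\mathcal X$, and let $f_\theta(\cdot|x)$ be densities on a $\sigma$-finite measure space $(\mathcal Y,\nu)$. Under $P_\theta$ the pairs $(X_t,Y_t)$ are i.i.d. with density $p(x)f_\theta(y|x)$. Two conditions are in force throughout.

(C1) For each $x$, the map $\theta\mapsto f_\theta(\cdot|x)^{1/2}\in L^2(\nu)$ is continuously differentiable on an open set containing $\Theta$. We write its derivative as $\frac12\ell_\theta f_\theta^{1/2}$.

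(C2) Distinct points of $\Theta$ give distinct laws of $(X,Y)$, and $I(\theta)=E_\theta\ell_\theta\ell_\theta^T$ is nonsingular on $\Theta$.

We use the standard consequences of (C1): $E_\theta[\ell_\theta|X]=0$, expectations of bounded functions can be differentiated under the integral, and the score of a statistic is the conditional expectation of the full score [cf. van der Vaart (1998)]. Write $\|\cdot\|_\theta$ for the norm of $L^2(P_\theta)$. For bounded $b$, (C1) also shows that $\|\ell_\theta-b\|_\theta$ is continuous in $\theta$.

Logarithms are natural. Matrices are ordered as quadratic forms, and a scalar added to a matrix means that multiple of the identity.

Fix $R>0$, and let $\mathcal S_n(R)$ be the set of functions $s_n$ on $\mathcal X^n$ with at most $\exp(nR)$ values. An estimator $\hat\theta_n$ is a function of $(s_n(X^n),Y^n)$.

By a *loss* we mean a Borel function $w:\mathbb R^d\to[0,\infty)$ whose sets $\{w\le c\}$ are convex and symmetric, and which is either bounded or positively homogeneous of some positive degree. Examples are $|z|^\alpha$ and $1\{|z|>c\}$. A loss grows at most polynomially and is continuous almost everywhere. For $B\subset\Theta$ put

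$$\rho_n(B)=\inf_{s_n\in\mathcal S_n(R),\,\hat\theta_n}\ \sup_{\theta\in B}E_\theta\, w\big(\sqrt n(\hat\theta_n-\theta)\big).\tag{2.1}$$

With $Z$ standard normal in $\mathbb R^d$, define

$$r(A)=E\,w(A^{-1/2}Z)\tag{2.2}$$

for positive definite $A$, and $r(A)=\sup_{\varepsilon>0}r(A+\varepsilon)$ for singular $A\ge0$. Anderson's (1955) inequality states that $Ew(z+AZ)\ge Ew(AZ)$ for all $z$ and $A$. It implies that $r$ is nonincreasing. Also, $r$ is lower semicontinuous, and it is continuous at positive definite matrices. For each $\varepsilon>0$ there is a $\lambda\in(0,1)$ with

$$r(\lambda A)\le(1+\varepsilon)r(A)+\varepsilon\quad\text{for all }A.\tag{2.3}$$

For homogeneous $w$ this follows by scaling. For bounded $w$ it holds because $\lambda^{-1/2}Z\to Z$ in total variation as $\lambda\to1$.

## 3. On additive approximation of the score and the K function

A *test channel* is a random variable $V$ such that $V,X,Y$ is a Markov chain and the law of $V$ given $X$ is free of $\theta$. We identify $V$ with the law of the posterior $P_{X|V}$. The test channels then form the set of all probability measures with mean $p$ on the simplex over $\mathcal X$. This set is convex and weakly compact.

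For $\pi$ in the simplex let $E_{\theta,\pi}$ refer to the density $\pi(x)f_\theta(y|x)$. Define symmetric matrices $D$ and $K$ by

$$a^TD(\theta,\pi)a=\inf_{k,g}E_{\theta,\pi}\big(a^T\ell_\theta(X,Y)-k(X)-g(Y)\big)^2,\tag{3.1}$$

$$K(\theta,V)=I(\theta)-E\,D(\theta,P_{X|V}).\tag{3.2}$$

For finite-valued $V$, minimizing over $k$ first gives

$$a^T\big(I(\theta)-K(\theta,V)\big)a=\inf_gE_\theta\operatorname{Var}\big(a^T\ell_\theta-g(V,Y)\,\big|\,V,X\big),\tag{3.3}$$

and bounded $g$ suffice. Clearly $0\le K(\theta,V)\le I(\theta)=K(\theta,X)$. The choice $k=0$ shows that $K(\theta,V)$ is at least the conditional Fisher information $I(\theta;Y|V)$. Both $K(\theta,V)$ and the conditional mutual information $I_\theta(X\wedge V|Y)$ are affine in the test channel. Put

$$\mathcal V(\theta,R)=\{V:I_\theta(X\wedge V|Y)\le R\},$$

and for $d=1$ let $K(\theta,R)$ be the supremum of $K(\theta,V)$ over this set.

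The first lemma controls the least squares problem (3.1) uniformly in $\pi$. Let $f$ be any conditional density and $b(x,y)$ a bounded vector function. Put

$$\kappa_\pi(x|y)=\frac{\pi(x)f(y|x)}{\sum_{x'}\pi(x')f(y|x')},\qquad \frac00=0.$$

**LEMMA 1.** *There are functions $k_\pi(x)$, Borel in $\pi$, such that*

$$g_\pi(y)=\sum_x\kappa_\pi(x|y)\big(b(x,y)-k_\pi(x)\big),\qquad e_\pi=b-k_\pi-g_\pi$$

*have the following properties, where $C$ depends only on $\sup|b|$, $|\mathcal X|$ and $d$.*

(a) *$k_\pi,g_\pi,e_\pi$ are bounded by $C$, and under $\pi f$ we have $E[e_\pi|X]=E[e_\pi|Y]=0$.*

(b) *The family $\{g_\pi\}$ is totally bounded in $L^2(pf)$.*

(c) *Let $\kappa,e$ belong to $(\pi,f)$ and $\kappa',e'$ to $(\pi',f')$, with the same $b$. If $\pi$ and $\pi'$ have the same support, then under $\pi f$*

$$E|e-e'|^2\le C\Big(E\|\kappa(\cdot|Y)-\kappa'(\cdot|Y)\|_1+\max_x\|f(\cdot|x)-f'(\cdot|x)\|_1\Big).$$

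PROOF. We may take $b$ scalar, with $|b|\le\beta$.

(a) Let $X'$ be a conditionally independent copy of $X$ given $Y$. Consider

$$E\operatorname{Var}(b-k(X)|Y)=\tfrac12E\big(k(X)-k(X')-b(X,Y)+b(X',Y)\big)^2.$$

This nonnegative quadratic function of $k\in\mathbb R^{\mathcal X}$ attains its minimum. Suppose two consecutive values of $k$ differ by more than $2\beta$. Lower all values above the gap by a common amount, until the gap equals $2\beta$. No square increases. Since constants can be subtracted from $k$, some minimizer is bounded by $2\beta|\mathcal X|$.

Let $k_\pi$ be the minimizer of least Euclidean norm. It is bounded by $2\beta|\mathcal X|^{3/2}$, and it is Borel in $\pi$ because it is given by a pseudoinverse. Now $E[e_\pi|Y]=0$ by the definition of $g_\pi$, and the normal equations read $E[e_\pi|X]=0$.

(b) Every sequence of $\pi$'s has a subsequence along which the support is constant, $k_\pi$ converges, and all ratios $\pi(x')/\pi(x)$ on the support converge in $[0,\infty]$. Then $\kappa_\pi$ converges pointwise. Hence $g_\pi$ converges pointwise and boundedly.

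(c) The difference $e-e'=(k'-k)(X)+(g'-g)(Y)$ is orthogonal to $e$. Therefore

$$E(e-e')^2=-E\big[e'\,(k'-k)(X)\big]-E\big[e'\,(g'-g)(Y)\big].$$

By (a) for $(\pi',f')$ we have $|E[e'|X]|\le C\|f(\cdot|X)-f'(\cdot|X)\|_1$ and $|E[e'|Y]|\le C\|\kappa(\cdot|Y)-\kappa'(\cdot|Y)\|_1$. □

**LEMMA 2.** *$K(\theta,V)$ and $I_\theta(X\wedge V|Y)$ are jointly continuous in $(\theta,V)$. In particular, $\mathcal V(\theta,R)$ is compact.*

PROOF. It suffices to show that $D(\theta,\pi)$, and the entropy $H(X|Y)$ under $\pi f_\theta$, are continuous in $(\theta,\pi)$.

Replace $\ell_\theta$ in (3.1) by a bounded $b$. By Lemma 1(a) we may restrict $k,g$ to be bounded by a fixed constant. The infimum is then a Lipschitz function of $\pi f_\theta\in L^1$. The replacement changes the square root of (3.1) by at most $|a|\,\|\ell_\theta-b\|_\theta/\min_xp(x)^{1/2}$. For suitable $b$ this is arbitrarily small in a neighborhood of a given $\theta$. So $D$ is continuous.

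The entropy is the $\nu$-integral of a continuous function of the vector $(\pi(x)f_\theta(y|x))_x$. This function lies between $0$ and $\log|\mathcal X|$ times the sum of the entries. The entropy is therefore continuous under $L^1$ convergence. □

**LEMMA 3.** *Let $B\subset\Theta$ be compact, let $V\in\mathcal V(\theta,R)$ for all $\theta\in B$, and let $0<\lambda<1$. There is a finite-valued $V'$ such that, for all $\theta\in B$, $I_\theta(X\wedge V'|Y)<R$ and $K(\theta,V')-\lambda K(\theta,V)$ is positive definite.*

PROOF. Choose $0<\alpha<1-\lambda$ with $\lambda R+\alpha\log|\mathcal X|<R$. Mix $V$, $X$ and a constant with weights $\lambda$, $\alpha$ and $1-\lambda-\alpha$. The mixture satisfies both strict inequalities. Now partition the simplex into small cells and move the mass of each cell to its barycenter. By Lemma 2 the inequalities persist. □

## 4. Domination by a quadratic likelihood

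Fix $\theta\in\Theta$ and encoding functions $s_n\in\mathcal S_n(R)$. Write

$$\theta_h=\theta+h/\sqrt n,\qquad U=s_n(X^n),\qquad W_t=(U,Y^{t-1},X_{t+1}^n).$$

Let $\bar V_n(\theta)$ be the test channel obtained by averaging over $t$ the $P_\theta$-laws of $P_\theta(X_t=\cdot\,|W_t)$.

**THEOREM 1.** *For every $\eta>0$ there are random vectors $M_n$, tight under $P_\theta$, and uniformly bounded random matrices $K_n\ge0$, all functions of $(X^n,Y^n)$, such that*

$$\Lambda_n(h)=\exp\big(h^TM_n-\tfrac12h^TK_nh\big)$$

*has the following properties for each $h\in\mathbb R^d$.*

(a) *$\limsup_nE_\theta\Lambda_n(h)^2<\infty$, and for all uniformly bounded functions $\psi_n$ of $(U,Y^n)$,*

$$E_{\theta_h}\psi_n-E_\theta[\psi_n\Lambda_n(h)]\to0.$$

(b) *With $P_\theta$-probability tending to one, $K_n\le K(\theta,V)+\eta$ for some (random) $V\in\mathcal V(\theta,R)$.*

(c) *$E_\theta[\Lambda_n(h)K_n]\le K\big(\theta_h,\bar V_n(\theta_h)\big)+\eta$ for all large $n$.*

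Part (b) serves the local problem and part (c) the global one. We need two auxiliary results. The first uses the counting argument familiar from strong converses in source coding.

**LEMMA 4.** *Let $V_t=\phi_{n,t}(W_t)$ take values in a fixed finite set. Let $\hat V_n$ be the random test channel whose transition matrix is the conditional type of $(V_t)$ given $(X_t)$, with arbitrary rows for absent letters. Then, under $P_\theta$,*

$$I_\theta(X\wedge\hat V_n|Y)\le R+o_P(1).$$

PROOF. For a conditional distribution $q(x|v,y)$ bounded away from zero, put $H_q(V)=-E_\theta\log q(X|V,Y)$. This is continuous in the transition matrix of $V$. Its infimum over $q$ is $H(X|V,Y)$, which is also continuous by Lemma 2. By compactness, finitely many $q$ attain the infimum within any prescribed accuracy, for all transition matrices at once. It is thus enough to prove, for a fixed $q$,

$$H_q(\hat V_n)\ge H(X|Y)-R-o_P(1).\tag{4.1}$$

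For each $(u,y^n)$ the product

$$q^n(x^n|u,y^n)=\prod_tq\big(x_t\,\big|\,\phi_{n,t}(u,y^{t-1},x_{t+1}^n),y_t\big)$$

sums to one over $x^n$, as one sees by summing over $x_1,x_2,\dots$ in turn. Hence

$$E_\theta\frac{q^n(X^n|U,Y^n)}{P_\theta(X^n|Y^n)}\le E_\theta\sum_u\sum_{x^n}q^n(x^n|u,Y^n)\le\exp(nR).$$

By Markov's inequality and the law of large numbers,

$$-\frac1n\sum_t\log q(X_t|V_t,Y_t)\ge H(X|Y)-R-o_P(1).$$

The summands are bounded. Replacing each by its conditional expectation given $(X^n,Y^{t-1})$ therefore changes the average by $o_P(1)$. Since the type of $X^n$ tends to $p$, the new average is $H_q(\hat V_n)+o_P(1)$. This proves (4.1). □

Next we make the local alternatives linear in $h$. Let $\tilde\ell$ be $\ell_\theta1\{|\ell_\theta|\le n^{1/8}\}$ minus its conditional mean given $X$. For bounded $h$ and large $n$,

$$\tilde f_h=f_\theta\,(1+h^T\tilde\ell/\sqrt n)\tag{4.2}$$

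is a conditional density equivalent to $f_\theta$. Let $\tilde P_h$ be the corresponding law of $(X^n,Y^n)$. Thus $\tilde P_0=P_\theta$.

**LEMMA 5.** *Uniformly for $\theta\in\Theta$ and bounded $h$, both $\|\tilde\ell-\ell_\theta\|_\theta$ and the total variation distance between the $n$-sample laws $\tilde P_h$ and $P_{\theta_h}$ tend to zero.*

PROOF. For bounded $b$ and $n^{1/8}\ge2\sup|b|$ we have $\|\tilde\ell-\ell_\theta\|_\theta\le2\|\ell_\theta-b\|_\theta$. The right side is continuous in $\theta$, so compactness gives the first claim.

By (C1) and $|\tilde\ell|\le2n^{1/8}$, both $\tilde f_h^{1/2}$ and $f_{\theta_h}^{1/2}$ equal $f_\theta^{1/2}(1+h^T\ell_\theta/(2\sqrt n))$ up to $o(n^{-1/2})$ in $L^2(\nu)$, uniformly. The second claim follows because the squared Hellinger distance is subadditive over products. □

PROOF OF THEOREM 1. Fix $\delta\in(0,1)$ and a bounded $b$ with $\|\ell_\theta-b\|_\theta\le\delta$. In terms written $O(\delta)$ the constant depends only on $p$, $I(\theta)$ and $R$. We write $b_t$, $\tilde\ell_t$ for values at $(X_t,Y_t)$.

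*Step 1: A martingale in two directions.* Consider the increasing and the decreasing filtration

$$\mathcal F_t=\sigma(X^n,Y^t),\qquad\mathcal H_t=\sigma(U,Y^n,X_t^n).$$

The statistician's data generate $\mathcal H_{n+1}$. The variable $W_t$ is measurable for both $\mathcal F_{t-1}$ and $\mathcal H_{t+1}$.

Put $\pi_t^h=\tilde P_h(X_t=\cdot\,|W_t)$. Apply Lemma 1 to $\tilde f_h$ and $b$, and set

$$e_t^h=e_{\pi_t^h}(X_t,Y_t),\qquad\kappa_t^h=\kappa_{\pi_t^h}(\cdot|Y_t).$$

We omit the superscript when $h=0$. The variable $e_t^h$ is measurable for both $\mathcal F_t$ and $\mathcal H_t$.

Under $\tilde P_h$, the density of $Y_t$ given $\mathcal F_{t-1}$ is $\tilde f_h(\cdot|X_t)$. The law of $X_t$ given $\mathcal H_{t+1}$ is $\kappa_t^h$, because $Y_{t+1}^n$ is conditionally independent of all other variables given $X_{t+1}^n$. Lemma 1(a) therefore gives

$$\tilde E_h[e_t^h|\mathcal F_{t-1}]=\tilde E_h[e_t^h|\mathcal H_{t+1}]=0.\tag{4.3}$$

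Define

$$\zeta_t=1-h^Te_t^h/\sqrt n,\qquad L_n(h)=\prod_t(1+h^T\tilde\ell_t/\sqrt n)\,\zeta_t.$$

Conditioning on $\mathcal H_2,\mathcal H_3,\dots$ removes the factors $\zeta_1,\zeta_2,\dots$ one at a time. Thus, exactly,

$$E_\theta[\psi_nL_n(h)]=\tilde E_h\Big[\psi_n\prod_t\zeta_t\Big]=\tilde E_h\psi_n.\tag{4.4}$$

*Step 2: The residuals hardly depend on $h$.* Apply the chain rule for the Kullback–Leibler divergence along $\mathcal H_{n+1}\subset\dots\subset\mathcal H_1$. Together with $-\log(1+u)\le-u+u^2$ for $|u|\le\frac12$, it gives

$$\sum_tE_\theta\,\mathrm{KL}(\kappa_t\|\kappa_t^h)\le\mathrm{KL}(P_\theta\|\tilde P_h)\le\|h^T\tilde\ell\|_\theta^2=O(1).$$

The two laws are equivalent, so $\pi_t$ and $\pi_t^h$ have the same support almost surely. Use Lemma 1(c) conditionally on $W_t$, and then Pinsker's inequality. We obtain

$$\frac1n\sum_tE_\theta|e_t^h-e_t|^2=O(n^{-1/2}).\tag{4.5}$$

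*Step 3: Proof of* (a). Put

$$m_t=\tilde\ell_t-e_t,\qquad M_n=\frac1{\sqrt n}\sum_tm_t,\qquad K_n=\frac1n\sum_tE_\theta[m_tm_t^T|\mathcal F_{t-1}].$$

The $m_t$ are martingale differences of size $O(n^{1/8})$ with uniformly bounded conditional covariances. Hence $K_n$ is bounded, $M_n$ is tight, and $n^{-1}\sum m_tm_t^T=K_n+o_P(1)$.

Write the $t$th factor of $L_n(h)$ as $1+\xi_t$. By (4.3), $E_\theta[\xi_t|\mathcal F_{t-1}]=0$. Moreover

$$\xi_t=O(n^{-3/8}),\qquad\sqrt n\,\xi_t-h^Tm_t=h^T(e_t-e_t^h)+O(n^{-3/8}).$$

By (4.5) and the orthogonality of martingale differences, $\sum\xi_t=h^TM_n+o_P(1)$. By (4.5) and the Cauchy–Schwarz inequality, $\sum\xi_t^2=h^TK_nh+o_P(1)$. Since $\sum|\xi_t|^3\to0$,

$$\log L_n(h)=\log\Lambda_n(h)+o_P(1).$$

Successive conditioning bounds both $E_\theta L_n(h)^2$ and $E_\theta\exp(2h^TM_n)$ by $(1+C/n)^n$ for large $n$. As $\Lambda_n(h)\le\exp(h^TM_n)$, both $L_n(h)$ and $\Lambda_n(h)$ are bounded in $L^2$. Consequently

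$$E_\theta|L_n(h)-\Lambda_n(h)|\to0.\tag{4.6}$$

Now (a) follows from (4.4), (4.6) and Lemma 5.

*Step 4: Proof of* (b). Let $D_n=n^{-1}\sum e_te_t^T$. We have

$$e_t(b_t-e_t)^T=e_t\,k_{\pi_t}(X_t)^T+e_t\,g_{\pi_t}(Y_t)^T.$$

By (4.3) the first term is a bounded martingale difference for $(\mathcal F_t)$, and the second is one for $(\mathcal H_t)$. Both averages tend to zero. Therefore

$$\frac1n\sum_t(b_t-e_t)(b_t-e_t)^T=E_\theta bb^T-D_n+o_P(1).$$

In particular, the left side is at most $E_\theta bb^T+o_P(1)$. Since $n^{-1}\sum|\tilde\ell_t-b_t|^2\le\delta^2+o_P(1)$, we get

$$K_n=I(\theta)-D_n+O(\delta)+o_P(1).\tag{4.7}$$

By Lemma 1(b), choose a finite $\delta$-net $g^1,\dots,g^N$ in $\{g_\pi\}$. Let $V_t$ be the index of the first net point within $\delta$ of $g_{\pi_t}$. For a unit vector $a$, (4.3) and the triangle inequality give

$$E_\theta[(a^Te_t)^2|\mathcal F_{t-1}]^{1/2}\ge\sigma_a(X_t,V_t)-O(\delta),$$

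where

$$\sigma_a(x,v)^2=\operatorname{Var}_\theta\big(a^T(\ell_\theta-g^v)\,\big|\,X=x\big).$$

By (3.3), the average of $\sigma_a(X_t,V_t)^2$ is at least $a^T(I(\theta)-K(\theta,\hat V_n))a-o_P(1)$, uniformly in $a$. Also, $D_n$ differs by $o_P(1)$ from the average of $E_\theta[e_te_t^T|\mathcal F_{t-1}]$. Minkowski's inequality now gives

$$D_n\ge I(\theta)-K(\theta,\hat V_n)-O(\delta)-o_P(1).$$

By Lemma 4, $\hat V_n\in\mathcal V(\theta,R+\delta)$ with probability tending to one. Mix it with a constant of weight $\delta/(R+\delta)$. This puts it into $\mathcal V(\theta,R)$ and changes $K$ by $O(\delta)$. With (4.7), (b) follows if $\delta$ is small enough.

*Step 5: Proof of* (c). The matrix $e_te_t^T$ is measurable for both $\mathcal H_t$ and $\mathcal F_t$. Remove $\zeta_1,\dots,\zeta_{t-1}$ by means of $(\mathcal H_s)$, and then $\zeta_n,\dots,\zeta_{t+1}$ by means of $(\mathcal F_s)$. This gives

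$$E_\theta[L_n(h)e_te_t^T]=\tilde E_h[\zeta_te_te_t^T].$$

Since $\zeta_t=1+O(n^{-1/2})$ and $D_n$ is bounded, (4.6) and Lemma 5 imply

$$E_\theta[\Lambda_n(h)D_n]=E_{\theta_h}D_n+o(1).$$

Given $W_t$, the residual $e_t$ equals $b_t$ minus a function of $X_t$ minus a function of $Y_t$. Also $\|\ell_{\theta_h}-b\|_{\theta_h}\le2\delta$ for large $n$. So (3.1), applied conditionally on $W_t$ under $P_{\theta_h}$, and Minkowski's inequality yield

$$E_{\theta_h}D_n\ge I(\theta_h)-K(\theta_h,\bar V_n(\theta_h))-O(\delta).$$

Multiply (4.7) by $\Lambda_n(h)$ and take expectations. The term $o_P(1)$ is bounded, so it contributes $o(1)$. As $E_\theta\Lambda_n(h)\to1$ and $I(\theta_h)\to I(\theta)$, (c) follows if $\delta$ is small enough. □

## 5. The convolution theorem and the informational inequalities

In this section $\theta$ is an interior point of $\Theta$, the $s_n\in\mathcal S_n(R)$ are arbitrary, and $T_n=\sqrt n(\hat\theta_n-\theta)$. The index $n$ may run through any subsequence.

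**THEOREM 2.** *Suppose that, for every $h$, the law of $T_n-h$ under $P_{\theta_h}$ converges to the same distribution $G$. Then $G$ is a mixture of nonsingular normal laws $N(z,\Sigma)$, each of which satisfies $\Sigma^{-1}\le K(\theta,V)$ for some $V\in\mathcal V(\theta,R)$. If $d=1$, there is a distribution $G'$ with*

$$G=N\big(0,1/K(\theta,R)\big)*G'.$$

For estimators that need not be regular we have the following bounds.

**PROPOSITION 1.** *Let $\rho^*=\sup_h\limsup_nE_{\theta_h}w(T_n-h)$.*

(a) *$\rho^*\ge\min_{V\in\mathcal V(\theta,R)}r(K(\theta,V))$.*

(b) *If $r$ is convex, and $\bar V_n(\theta_h)$ converges to the same $V$ for every $h$, then $\rho^*\ge r(K(\theta,V))$.*

Given Theorem 1, both results follow by the classical device of a wide normal prior [cf. Le Cam and Yang (2000)]. Fix $\eta$, and pass to a subsequence along which $(M_n,K_n)$ converges in law under $P_\theta$ to some $(M,K_\infty)$. Let $\Lambda(h)$ be the corresponding exponential. Theorem 1(a) gives $E\Lambda(h)=1$.

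Let $\omega=N(0,\eta^{-1})$ and $L=\int\Lambda(h)\,\omega(dh)$. Then $d\bar P=L\,dP$ defines a probability, and completing the square gives

$$\Lambda(h)\,\omega(dh)=L\cdot N(\Sigma M,\Sigma)(dh),\qquad\Sigma=(K_\infty+\eta)^{-1}.\tag{5.1}$$

The same identity holds for each $n$, and $L$ is a continuous function of $(M,K_\infty)$. By Theorem 1(b) and the compactness of $\mathcal V(\theta,R)$, almost surely

$$\Sigma^{-1}\le K(\theta,V)+2\eta\quad\text{for some }V\in\mathcal V(\theta,R).\tag{5.2}$$

PROOF OF THEOREM 2. We may assume that $T_n$ converges to $T$ jointly with $(M_n,K_n)$. For bounded continuous $\varphi$, Theorem 1(a) gives

$$\int\varphi\,dG=E[\varphi(T-h)\Lambda(h)].$$

Integrate with respect to $\omega$. By (5.1), $G$ is the $\bar P$-mixture of the laws $N(T-\Sigma M,\Sigma)$.

A law $N(z,\Sigma)$ with $|z|>c$ or $\|\Sigma\|>4c^2$ gives mass at most $\frac12$ to the centered ball of radius $c$. Since $G$ is fixed, the mixing distributions are therefore tight as $\eta\to0$. Any weak limit again represents $G$. By compactness it is carried by matrices satisfying (5.2) with $\eta=0$. For $d=1$ this means $\Sigma\ge1/K(\theta,R)$, so the stated normal factor splits off from every component. □

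PROOF OF PROPOSITION 1. Let $w_c=\min(w,c)$, and let $r_c$ be its function (2.2). The quantity

$$E_\theta\big[1\{|M_n|<c\}\,\Lambda_n(h)\,w_c(T_n-h)\big]$$

is at most $c\exp(c|h|)$. By Theorem 1(a), its upper limit is at most $\rho^*$. By Fatou's lemma the same bound holds for the upper limit of its $\omega$-integral.

Apply (5.1) and Anderson's inequality to that integral, and let $n\to\infty$. We obtain

$$\rho^*\ge E\big[1\{|M|<c\}\,L\,r_c(K_\infty+\eta)\big].$$

Letting $c\to\infty$ gives

$$\rho^*\ge\bar E\,r(K_\infty+\eta).\tag{5.3}$$

(a) By (5.2) and (5.3), some $V_\eta\in\mathcal V(\theta,R)$ satisfies $r(K(\theta,V_\eta)+2\eta)\le\rho^*$. Take a limit point as $\eta\to0$ and use the lower semicontinuity of $r$.

(b) Theorem 1(c) and Lemma 2 give $E[\Lambda(h)K_\infty]\le K(\theta,V)+\eta$ for every $h$. Hence $\bar EK_\infty\le K(\theta,V)+\eta$. By (5.3) and Jensen's inequality, $\rho^*\ge r(K(\theta,V)+2\eta)$. Let $\eta\to0$. □

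## 6. Encoding the side information

The helper quantizes and bins as in Wyner and Ziv (1976), and he adds a joint type as in Han and Amari (1995). We give the proof because we need uniformity in $\theta$, a general $\mathcal Y$ and a general loss.

**PROPOSITION 2.** *If $B\subset\Theta$ is compact and $V\in\mathcal V(\theta,R)$ for all $\theta\in B$, then*

$$\limsup_n\rho_n(B)\le\sup_{\theta\in B}r(K(\theta,V)).$$

Two known facts about finite alphabets will be used.

(F1) *Covering* [Csiszár and Körner (1981)]. For $\delta>0$ and large $m$ there is a map $\phi$ from $\mathcal X^m$ to words of length $m$ over the alphabet of $V$, with at most $\exp(m(I(X\wedge V)+\delta))$ values, such that the expected joint type of $(X^m,\phi(X^m))$ is within $\delta$ of $P_{XV}$.

(F2) *Universal binning* [Csiszár (1982)]. For $R_1<R_2$ there are block codes of rate at most $R_2$ for a source with side information at the decoder, whose error probability is exponentially small, uniformly over all i.i.d. laws with conditional entropy at most $R_1$.

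PROOF. By Lemma 3 and (2.3) we may assume that $V$ is finite-valued, and that on $B$ we have $I_\theta(X\wedge V|Y)<R$ and $K(\theta,V)$ positive definite.

*A. The code.* The expected type in (F1) defines a test channel $V'$. Since the $Y_t$ are i.i.d.,

$$I_\theta(\phi\wedge Y^m)\ge\sum_tI_\theta(\phi_t\wedge Y_t)\ge mI_\theta(V'\wedge Y).$$

Thus

$$\frac1mH_\theta(\phi|Y^m)\le I(X\wedge V)-I(X\wedge V')+\delta+I_\theta(X\wedge V'|Y).$$

For small $\delta$, Lemma 2 shows that the right side is below $R$ on $B$, and that $r(K(\theta,V'))$ is uniformly close to $r(K(\theta,V))$. We may therefore rename $V'$ as $V$.

For each $\theta$ the entropy stays below $mR$ when $Y^m$ is replaced by a fine enough finite quantization. By continuity and compactness, one quantization serves all of $B$, with a uniform margin.

Choose $n_0\in[\sqrt n,\sqrt n+m)$ so that $m$ divides $n-n_0$. The helper sends the first $n_0$ letters uncoded. He applies $\phi$ to the remaining blocks, obtaining letters $V_t$, and sends these blocks by (F2). He also sends the joint type $\tau$ of the pairs $(X_t,V_t)$, $t>n_0$. For large $n$ the total rate is at most $R$, and the $V_t$ are decoded with exponentially small error probability, uniformly on $B$.

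*B. Estimating functions.* Fix $\varepsilon>0$ and $\theta_0\in B$. For a bounded $\mathbb R^d$-valued function $g(v,y)$ put

$$A(\theta)=E_\theta[g\,\ell_\theta^T],\qquad\Sigma(\theta)=E_\theta\operatorname{Cov}(g|V,X).$$

By (3.3), $K(\theta_0,V)$ is the covariance of the projection of $\ell_{\theta_0}$ on the closure of the functions $g-E_{\theta_0}[g|V,X]$. Approximating this projection, we bring both $A(\theta_0)$ and $\Sigma(\theta_0)$ arbitrarily close to $K(\theta_0,V)$.

The matrix $K_g=A^T\Sigma^{-1}A$ does not change when $g$ is multiplied by a nonsingular matrix. So we can arrange that $A(\theta_0)$ is the identity and that, on a closed ball $N$ about $\theta_0$,

$$\|A(\theta)-1\|\le\tfrac14,\qquad r(K_g(\theta))\le r(K(\theta,V))+\varepsilon.\tag{6.1}$$

Choose finitely many pairs $(N,g)$ such that the concentric balls of one quarter the radius cover $B$. Let $4\gamma$ be the least radius of these $N$.

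*C. The estimator.* By (C2) and compactness, the probabilities of finitely many events in $\mathcal X\times\mathcal Y$ separate, with a fixed margin, all pairs of points of $B$ at distance at least $\gamma$. Fitting their frequencies in the first $n_0$ pairs gives a preliminary estimate in $B$. By Hoeffding's inequality it is within $\gamma$ of $\theta$, except with probability $O(\exp(-c\sqrt n))$.

Select a pair $(N,g)$ whose quarter ball contains this estimate. Outside the exceptional event, $\theta$ lies in the concentric half ball. The selection is independent of the remaining data. Let $\bar g$ be the average of $g(V_t,Y_t)$ over $t>n_0$, and put

$$\mu(\theta')=\sum_{x,v}\tau(x,v)\int g(v,y)f_{\theta'}(y|x)\,\nu(dy).$$

Let $\hat\theta_n$ be a measurable minimizer of $|\bar g-\mu|$ over $N$. The loss is at most polynomial in $n$, so decoding errors and the exceptional event contribute $o(1)$ to the risk. It remains to treat a fixed $(N,g)$, the true $V_t$, and $\theta$ in the half ball.

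The derivative $\mu'$ tends to $A$ uniformly on $N$, in probability. Except with exponentially small probability, $\|\mu'-1\|\le\frac12$ on $N$, and then

$$|\hat\theta_n-\theta|\le2|\mu(\hat\theta_n)-\mu(\theta)|\le4|\bar g-\mu(\theta)|.$$

Given $X^n$, the vector $\bar g-\mu(\theta)$ is an average of independent, bounded, centered terms. Hence all moments of $\sqrt n(\hat\theta_n-\theta)$ are bounded uniformly. With probability tending to one the minimizer is interior to $N$, and then $\mu(\hat\theta_n)=\bar g$.

Along any sequence of parameters $\theta_n\to\theta$, Lindeberg's theorem now shows that $\sqrt n(\hat\theta_n-\theta_n)$ tends in law to $N(0,K_g(\theta)^{-1})$. The risk thus converges to $r(K_g(\theta))$ uniformly, and (6.1) completes the proof. □

## 7. The exact minimax risks

### A. The local risk

Let $B(\theta,\gamma)$ denote the closed ball of radius $\gamma$ about $\theta$.

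**THEOREM 3.** *For every interior point $\theta$ of $\Theta$ and every loss,*

$$\lim_{c\to\infty}\liminf_n\rho_n\big(B(\theta,c/\sqrt n)\big)=\lim_{\gamma\to0}\limsup_n\rho_n\big(B(\theta,\gamma)\big)=\min_{V\in\mathcal V(\theta,R)}r(K(\theta,V)).$$

PROOF. The first expression, say $\rho_-$, is at most the second. Apply Lemma 3 with $B=\{\theta\}$. By Lemma 2, the resulting $V'$ meets the rate constraint on a small ball. Proposition 2 and (2.3) then show that the second expression is at most the third.

Finally, choose $n_j\to\infty$ and procedures whose maximal risk on $B(\theta,j/\sqrt{n_j})$ is at most $\rho_-+1/j$. For these, $\rho^*\le\rho_-$, and Proposition 1(a) applies. □

By Carathéodory's theorem, $|\mathcal X|+d(d+1)/2+1$ values of $V$ suffice in the minimum.

### B. The global risk for transformation families

Consider the following condition.

(C3) The $P_\theta$-law of the posterior $\Xi=P_\theta(X=\cdot\,|Y)$ is the same for all $\theta\in\Theta$.

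It holds whenever $Y=\chi_\theta(Y^0)$, where the $\chi_\theta$ are bimeasurable bijections and the law of $(X,Y^0)$ is fixed. Location, scale and affine families are of this kind. No group structure is needed.

Since $P(X=x|\Xi)=\Xi(x)$, condition (C3) fixes the joint law of $(X,\Xi)$. As $\Xi$ is sufficient for $X$, the set $\mathcal V(\theta,R)=\mathcal V(R)$ is then free of $\theta$.

**THEOREM 4.** *Assume* (C3). *Suppose that $d=1$, or that $w(z)=|z|^2$, or more generally that $r$ is convex. Then*

$$\lim_n\rho_n(\Theta)=\min_{V\in\mathcal V(R)}\ \sup_{\theta\in\Theta}r(K(\theta,V)).\tag{7.1}$$

PROOF. For quadratic loss, $r(A)=\operatorname{tr}A^{-1}$ is convex. For $d=1$ the set $\{w>s\}$ equals $\{|z|>c_s\}$ up to endpoints, with $c_s\in[0,\infty]$. Thus $r(A)=\int_0^\infty2\Phi(-c_s\sqrt A)\,ds$, which is convex as well.

The upper bound is Proposition 2. For the lower bound take any $s_n\in\mathcal S_n(R)$. Then $P_\theta(X_t=x|W_t)$ is proportional to

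$$p(x)\sum_{x^{t-1}}1\{s_n(x^{t-1},x,X_{t+1}^n)=U\}\prod_{i<t}\Xi_i(x_i).$$

This is a fixed function of $(X^n,\Xi^{t-1})$. By (C3), $\bar V_n(\theta)=\bar V_n$ is therefore the same for all $\theta\in\Theta$. Further, by the conditional independence noted before (4.3),

$$nH(X|\bar V_n,Y)=\sum_tH(X_t|W_t,Y_t)=H(X^n|U,Y^n)\ge nH(X|Y)-nR.$$

So $\bar V_n\in\mathcal V(R)$.

Choose a subsequence, with procedures whose maximal risks tend to $\liminf\rho_n(\Theta)$, along which $\bar V_n\to V\in\mathcal V(R)$. Proposition 1(b) gives $\liminf\rho_n(\Theta)\ge r(K(\theta,V))$ at every interior $\theta$, with this one $V$. Lower semicontinuity extends the bound to all of $\Theta$. □

### C. The global quadratic risk for general families

Following AB, let $\mathcal M_m(R)$ be the set of finite-valued test channels $U$ for $X^m$ with $I(X^m\wedge U)\le mR$. Put

$$v(R)=\inf_m\ \inf_{U\in\mathcal M_m(R)}\ \sup_{\theta\in\Theta}\ \operatorname{tr}\Big(\frac1mI(\theta;Y^m|U)\Big)^{-1},$$

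where a singular matrix gives the value $\infty$.

For $d=1$, AB define $J_m(R)=\sup_{U\in\mathcal M_m(R)}\inf_\theta m^{-1}I(\theta;Y^m|U)$ and $J(R)=\lim_mJ_m(R)$. Since $mJ_m(R)$ is superadditive, $v(R)=1/J(R)$ in that case.

**THEOREM 5.** *For $w(z)=|z|^2$, and under* (C1) *and* (C2) *alone, $\lim_n\rho_n(\Theta)=v(R)$.*

The difficulty lies in the converse. A small risk forces the Fisher information to be large only on average over small windows, whereas $v(R)$ needs it to be large at every point. We let the helper disclose a vanishing fraction of the letters, which enables the statistician to shift the parameter himself. A shift of the parameter by common randomness was used for correlations by Hadar et al. (2019).

PROOF. For $U\in\mathcal M_m(R)$, apply Proposition 2 to blocks of length $m$, at rate $mR$. We have $I_\theta(X^m\wedge U|Y^m)\le mR$ and $K(\theta,U)\ge I(\theta;Y^m|U)$. Hence $\limsup\rho_n(\Theta)\le v(R)$.

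Conversely, take procedures $(s_n,\hat\theta_n)$ whose maximal risks tend to $v=\liminf\rho_n(\Theta)$ along a subsequence. Let $\varepsilon=n^{-1/8}$. Let the random set $\Gamma$ contain each index with probability $\varepsilon$, independently of everything else. Put

$$U^+=\big(s_n(X^n),\Gamma,(X_t)_{t\in\Gamma}\big).$$

Then $I(X^n\wedge U^+)\le n(R+\varepsilon\log|\mathcal X|)$.

Fix $\theta$ and $h$. For $t\notin\Gamma$ let $Y_t'=Y_t$. For $t\in\Gamma$ draw $Y'_t$ afresh, given $X_t$, from $f_\theta(1+h^T\tilde\ell/(\varepsilon\sqrt n))$, which is a density for large $n$. Then $(X^n,Y'^n)$ has the law $\tilde P_h$ of (4.2). Moreover, $(s_n(X^n),Y'^n)$ is a randomized function of $(U^+,Y^n)$.

Let $S=n^{-1/2}\sum\ell_\theta(X_t,Y_t)$, and let $\tilde S$ be the score of $\tilde P_h$ with respect to $h$. Direct calculation gives

$$E[S|X^n,Y'^n]=\frac{1-\varepsilon}{\sqrt n}\sum_t\frac{\ell_\theta f_\theta}{\tilde f_h}(X_t,Y_t'),\qquad\tilde S=\frac1{\sqrt n}\sum_t\frac{\tilde\ell f_\theta}{\tilde f_h}(X_t,Y_t').$$

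The summands are i.i.d. and centered. By Lemma 5 the two expressions differ by $o(1)$ in $L^2$.

Let $\tilde I_n(h)$ be the Fisher information about $h$ in the statistician's data under $\tilde P_h$. It is the covariance of $E[\tilde S|s_n,Y'^n]$. Therefore, uniformly for $\theta\in\Theta$ and bounded $h$,

$$\tilde I_n(h)=\operatorname{Cov}E[S|s_n,Y'^n]+o(1)\le\frac1nI(\theta;Y^n|U^+)+o(1).\tag{7.2}$$

Fix $\eta>0$ and a smooth, compactly supported prior density whose information matrix is at most $\eta$. As $\Theta$ is convex with nonempty interior, there is a $c$ with the following property. For all $\theta\in\Theta$ and large $n$, some translate $\omega$ of the prior is carried by $\sqrt n(\Theta-\theta)\cap\{|h|\le c\}$.

Project $\sqrt n(\hat\theta_n-\theta)$ on the ball $\{|h|\le c\}$. By Lemma 5, the resulting estimator of $h$ has mean square error at most $v+o(1)$ under $\tilde P_h$, uniformly on the support of $\omega$.

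The inequality of Van Trees (1968) bounds the Bayes error matrix from below by the inverse of the sum of $\int\tilde I_n\,d\omega$ and the information of the prior [see also Gill and Levit (1995)]. It applies here because the likelihood ratios of $\tilde P_h$ to $P_\theta$ are polynomials in $h$, bounded above and away from zero for fixed $n$. With (7.2) we obtain, for one large $n$,

$$\sup_{\theta\in\Theta}\operatorname{tr}\Big(\frac1nI(\theta;Y^n|U^+)+2\eta\Big)^{-1}\le v+\eta,\qquad I(X^n\wedge U^+)\le n(R+\eta).$$

Finally, take $\lambda$ and $\alpha$ as in the proof of Lemma 3. Let $\eta$ be so small that $\lambda(R+\eta)+\alpha\log|\mathcal X|\le R$ and $\alpha I(\theta)\ge2\eta$ on $\Theta$. Mix $U^+$, $X^n$ and a constant with weights $\lambda$, $\alpha$ and $1-\lambda-\alpha$. The mixture $U'$ lies in $\mathcal M_n(R)$, and

$$\frac1nI(\theta;Y^n|U')\ge\lambda\Big(\frac1nI(\theta;Y^n|U^+)+2\eta\Big).$$

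Hence $v(R)\le(v+\eta)/\lambda$. Let $\eta\to0$ and then $\lambda\to1$. □

REMARK. For $d=1$ and under (C3), Theorems 4 and 5 together give

$$J(R)=\max_{V\in\mathcal V(R)}\min_{\theta\in\Theta}K(\theta,V),\qquad\lim_n\rho_n(\Theta)=E\,w\big(Z/\sqrt{J(R)}\big)\tag{7.3}$$

for every loss.

## 8. Location families and the symmetric Bernoulli case

EXAMPLE 1 (Location families). If $f_\theta(y|x)=f(y-\theta|x)$, then $K(\theta,V)=K(V)$ is free of $\theta$. Theorem 3 and Proposition 2 give $\lim\rho_n(\Theta)=\min_{V\in\mathcal V(R)}r(K(V))$, for every $d$ and every loss.

This replaces the formula $J=J_1$ asserted in Example 5 of AB. The two differ already in their Example 2, where $Y$ is $\theta+X$ plus standard normal noise. There the score $y-\theta-x$ is additive, so $K(V)=1$ for all $V$. On the other hand, $I(\theta;Y|U)=1-E\operatorname{Var}(X|U,Y)$, and Fano's inequality gives $J_1(R)<1$ for $R<H(X|Y)$.

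EXAMPLE 2 (The global risk can exceed every local risk). Let $X$ be a fair bit and, given $X$, let $N$ be centered normal with variance $1+X$. Let $K_1(R)$ be the value of $K(\theta,R)$ for the location family $\theta+N$. It is concave and nondecreasing, and by Lemma 2 it is continuous at $0$. At rate $0$ the variable $V$ must be independent of $X$. Since the score is not additive, $K_1(0)<K_1(\log2)$. Thus $K_1(R/2)<K_1(R)$ for small $R$.

Take two independent copies $(X^{(i)},N^{(i)})$ and set $Y^{(i)}=\alpha_i(\theta)+N^{(i)}$, where

$$\Theta=[0,2],\qquad\alpha_1'=\min(1,2-\theta),\qquad\alpha_2'=\min(1,\theta).$$

At each $\theta$ one component moves with unit speed, so $K(\theta,R)\ge K_1(R)$.

Now let $V\in\mathcal V(R)$. Then $(V,N^{(2)})$ is a test channel for the first component, and $(V,N^{(1)})$ is one for the second. By subadditivity of entropy, their conditional mutual informations $R_1,R_2$ satisfy $R_1+R_2\le R$. At $\theta=0$ only the first component moves. Conditioning on $N^{(2)}$ in (3.3) therefore gives $K(0,V)\le K_1(R_1)$. In the same way $K(2,V)\le K_1(R_2)$. By (7.3), for small $R$,

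$$J(R)\le K_1(R/2)<\inf_\theta K(\theta,R).$$

EXAMPLE 3 (Symmetric Bernoulli case). Let $X$ be uniform on $\{-1,1\}$, and let $Y=X$ with probability $\theta$ and $Y=-X$ otherwise. Let $\Theta$ be a compact interval in $(0,1)$. This family violates condition (V\*) of AB, since $Y$ is uniform for all $\theta$. It satisfies (C1) and (C2).

Put $\varrho=2\theta-1$ and $u=E[X|V]$. Taking $g$ linear in $Y$ in (3.3), and expanding the binary entropy, we get

$$K(\theta,V)=\frac{Eu^2}{\theta(1-\theta)},\qquad I_\theta(X\wedge V|Y)=EF_\varrho(u^2),\qquad F_\varrho(q)=\sum_{j\ge1}\frac{(1-\varrho^{2j})\,q^j}{2j(2j-1)}.$$

Let $q(\varrho,R)$ be the largest $q\in[0,1]$ with $F_\varrho(q)\le R$. Since $F_\varrho$ is increasing and convex, a binary symmetric test channel is optimal, and $K(\theta,R)=q(\varrho,R)/(\theta(1-\theta))$.

Let $\theta_*$ be the point of $\Theta$ nearest to $\frac12$. The optimal channel at $\theta_*$ meets the rate constraint on all of $\Theta$, and its information is least at $\theta_*$. Proposition 2, Theorem 3 and continuity give

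$$\lim_n\rho_n(\Theta)=r\big(K(\theta_*,R)\big)$$

for every loss. For instance, the best guaranteed coverage of an interval of half-length $c/\sqrt n$ tends to $2\Phi\big(c\sqrt{K(\theta_*,R)}\big)-1$.

EXAMPLE 4 (Condition (C3) cannot be dropped from Theorem 4). Parametrize the same family by $\varrho=\sqrt{\sin\theta}$, with $\Theta=[a,b]\subset(0,\pi/2)$. Let $\varrho_a$ be the value at $a$, and take $R$ with $q(\varrho_a,R)<1$. Now

$$K(\theta,V)=\frac{1+\varrho^2}{4\varrho^2}\,Eu^2.$$

A test channel meeting the rate constraint on all of $\Theta$ has $Eu^2\le q(\varrho_a,R)$. So the best value of $\min_\theta K(\theta,V)$ tends to $q(\varrho_a,R)/2$ as $b\to\pi/2$.

Instead, let both parties multiply their letters in consecutive pairs. This gives a Bernoulli model with $\lfloor n/2\rfloor$ letters, rate $2R$ and correlation $\sin\theta$, in which $K(\theta,V)=Eu^2$. By Proposition 2 and Theorem 5, $J(R)\ge q(\varrho_a^2,2R)/2$. Since $F_{\varrho^2}<2F_\varrho$ on $(0,1]$, we have $q(\varrho_a^2,2R)>q(\varrho_a,R)$. For $b$ near $\pi/2$, therefore, $J(R)$ exceeds the single-letter value.

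Parities also occur in the one-bit problem of Amari (2011); see Chen, Watanabe and Yu (2026).
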